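\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\hN}{\widehat{\mathbf{N}}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}

\title{Metric Subregularity of Multifunctions on Arbitrary Banach Spaces
and Characterizations of Asplund Range Spaces}
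\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the pairs of Banach spaces $\X,\Y$ for which metric subregularity of a closed multifunction $F:\X\rightrightarrows\Y$ forces the limiting Basic Constraint Qualification (\textbf{BCQ}). Wei, Th\'era and Yao proved this implication when both spaces are Asplund, and asserted that it characterizes the Asplund property of $\X$. We prove it for \emph{every} Banach space $\X$ whenever $\Y$ is Asplund. This removes their hypothesis on the domain and disproves the asserted converse. The implication characterizes the range instead: for each fixed $\X\neq\{0\}$, it fails whenever $\Y$ is not Asplund.

We also find the exact scope of two related conditions. The fuzzy Fr\'echet inclusion follows from metric subregularity exactly when both spaces are Asplund. The limiting \textbf{BCQ} with bounded multipliers follows exactly when $\X$ is finite-dimensional and $\Y$ is Asplund. For Lipschitz mappings on a weakly compactly generated Asplund space, we obtain the limiting \textbf{BCQ} for a class of ranges that contains all separable spaces.

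As applications, we derive normal cone estimates for conic inequalities, error bounds and constraint systems on arbitrary Banach spaces.
\end{abstract}

\section{Introduction}

This paper identifies the properties of the domain and of the range that are needed to pass from metric subregularity of a multifunction to dual conditions involving its coderivative. The two spaces turn out to play different roles.

A multifunction $F:\X\rightrightarrows\Y$ between Banach spaces is \emph{metrically subregular} at a point $(\bar x,\bar y)$ of its graph \cite{DR} if, for some $\tau,r>0$,
\begin{equation}\label{MS}
\dd(u,F^{-1}(\bar y))\le\tau\,\dd(\bar y,F(u))\qquad\forall u\in\B(\bar x,r).
\end{equation}
Hoffman's estimate for linear systems \cite{Hof} and local error bounds for inequalities are special cases. We refer to \cite{Ioffe17,M} for the general theory.

One use of \eqref{MS} is to express normals to the solution set through the data, by means of the inclusion
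\begin{equation}\label{BCQ}
\N(F^{-1}(\bar y),\bar x)\subseteq D^*F(\bar x,\bar y)(\Y^*).
\end{equation}
For convex inequalities this is the basic constraint qualification, which Lewis and Pang \cite{LP} derived from an error bound. Zheng and Ng \cite{ZN} treated convex multifunctions between Banach spaces. In finite dimensions, nonconvex rules of this type for limiting normals are found in \cite{HJO,IO}, and directional ones in \cite{BGO}. Mao and Ye \cite[Theorem 2.6]{MY} recently carried the directional rule to mappings between two Asplund spaces.

The closest work is that of Wei, Th\'era and Yao \cite{WTY}, who call \eqref{BCQ} the \emph{limiting} \textbf{BCQ}. Their main result \cite[Theorem 3.1]{WTY} has two parts. The first says that \eqref{MS} implies \eqref{BCQ} for closed multifunctions when $\X$ and $\Y$ are Asplund. The second says that $\X$ must be Asplund if this implication holds for all Asplund spaces $\Y$.

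We show that the first part holds with no assumption on $\X$, and with an explicit bound on the multiplier (Theorem~\ref{T1}). The second part is therefore false. We replace it by a characterization of the range (Theorem~\ref{T2}), and we settle the same question for the other two necessary conditions given in \cite{WTY} for general closed multifunctions. For any fixed nonzero Banach spaces $\X$ and $\Y$, the results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Every closed subregular $F$ satisfies & if and only if & Theorem\\
\hline
the limiting \textbf{BCQ} & $\Y$ is Asplund & \ref{T2}\\
the fuzzy Fr\'echet inclusion & $\X$ and $\Y$ are Asplund & \ref{T3}\\
the \textbf{BCQ} with bounded multipliers & $\dim\X<\infty$, $\Y$ is Asplund & \ref{T4}\\
\hline
\end{tabular}
\end{center}
In the last two lines the sufficiency is due to \cite{WTY}, and our contribution is the necessity. For single-valued Lipschitz mappings we also prove that the Asplund hypothesis can be moved from the range to the domain, under compactness assumptions that hold in all separable spaces (Theorem~\ref{T5}).

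It is known that $\varepsilon$-normals allow one to trade assumptions on the domain for Fr\'echet smoothness of the range. This appears in Gfrerer's criteria for subregularity and optimality \cite{G11,G13}; see also \cite{K}. An Asplund space need not have an equivalent smooth norm \cite{Hay}, so we proceed differently. We minimize over the variable in $\X$ first, take a subgradient of the resulting Lipschitz function on $\Y$, and lift it to the graph by Ekeland's principle. The lifting adapts the usual treatment of a distance function at points outside the set \cite[Section 1.3.3]{M}. Our counterexamples in non-Asplund spaces use rough norms, an idea taken from \cite{FM,MW} and also used in \cite{WTY}.

Section 2 fixes the notation and lists the known tools. Section 3 contains the main results, and Section 4 applies them to conic inequalities and constraint systems.

\section{Notation and preliminary results}

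All Banach spaces are real and nonzero, and products carry the sum norm. We write $\B_\Z$ for the closed unit ball of $\Z$ and $\B(z,r)$ for an open ball. The distance from $z$ to a set $\Omega$ is $\dd(z,\Omega)$, with $\dd(z,\emptyset)=+\infty$, and $t_+:=\max\{t,0\}$. The multifunctions $F:\X\rightrightarrows\Y$ with closed graph form the class $\Gamma(\X,\Y)$.

\medskip\noindent\textbf{Normal cones.}
For a closed set $\Omega\subseteq\Z$, a point $z\in\Omega$ and $\varepsilon\ge0$, let
\[
\hN_\varepsilon(\Omega,z):=\Big\{z^*\in\Z^*:\limsup_{\Omega\ni z'\to z}\frac{\ip{z^*}{z'-z}}{\|z'-z\|}\le\varepsilon\Big\}.
\]
The Fr\'echet normal cone is $\hN:=\hN_0$. The limiting normal cone $\N(\Omega,z)$ consists of all $z^*$ for which there are sequences satisfying
\begin{equation}\label{lim}
0\le\varepsilon_k\to0,\qquad \Omega\ni z_k\to z,\qquad
\hN_{\varepsilon_k}(\Omega,z_k)\ni z_k^*\xrightarrow{w^*}z^*.
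\end{equation}
This is the definition used in \cite{M} and in \cite[(2.1)]{WTY}. We write $\N^0(\Omega,z)$ for the cone obtained by requiring $\varepsilon_k=0$ in \eqref{lim}.

\medskip\noindent\textbf{Subdifferentials and coderivatives.}
If $\varphi(z)$ is finite, then $z^*\in\widehat\partial\varphi(z)$ means that
$\varphi(z')\ge\varphi(z)+\ip{z^*}{z'-z}-o(\|z'-z\|)$ as $z'\to z$. The limiting coderivative of $F$ at $(x,y)\in\gph F$ is
\[
D^*F(x,y)(y^*):=\{x^*\in\X^*:(x^*,-y^*)\in\N(\gph F,(x,y))\}.
\]
Replacing $\N$ by $\hN$ or by $\N^0$ defines $\widehat D^*F$ or $D_0^*F$, respectively.

\medskip\noindent\textbf{Asplund spaces.}
A Banach space is Asplund if each continuous convex function on it has a dense set of points of Fr\'echet differentiability. Finite products of Asplund spaces are Asplund. In the next lemma, (a) and (b) are due to Fabian \cite{F}; see \cite[Corollary 2.29 and Theorem 2.33]{M}. For (d), see \cite[Chapter XIII]{D}.

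\begin{lemma}\label{Lasp}
Let $\Z$ be an Asplund space and let $\eta>0$.
\begin{itemize}
\item[\rm(a)] If $\varphi:\Z\to\R$ is Lipschitz, then $\widehat\partial\varphi(z)\ne\emptyset$ for all $z$ in a dense set.
\item[\rm(b)] Let $\varphi_1$ be Lipschitz near $\bar z$, let $\varphi_2:\Z\to\R\cup\{+\infty\}$ be lower semicontinuous, and let $\varphi_1+\varphi_2$ have a finite local minimum at $\bar z$. Then there are $z_i\in\B(\bar z,\eta)$ and $z_i^*\in\widehat\partial\varphi_i(z_i)$, $i=1,2$, with $\|z_1^*+z_2^*\|\le\eta$.
\item[\rm(c)] If $\Omega$ is closed and $z^*\in\hN_\varepsilon(\Omega,z)$, then $z^*\in\hN(\Omega,z')+(\varepsilon+\eta)\B_{\Z^*}$ for some $z'\in\Omega\cap\B(z,\eta)$. In particular, $\N(\Omega,z)=\N^0(\Omega,z)$.
\item[\rm(d)] The ball $\B_{\Z^*}$ is weak$^*$ sequentially compact.
\end{itemize}
\end{lemma}

Part (c) is (b), with tolerance $\eta/2$, applied to $(\varepsilon+\eta/2)\|\cdot-z\|-z^*$ and the indicator function of $\Omega$. Outside the Asplund class we use the rough norm theorem \cite[Theorem I.5.3]{DGZ}.

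\begin{lemma}\label{Lrough}
If $\Z$ is not Asplund, there are an equivalent norm $q\le\|\cdot\|$ on $\Z$ and $\gamma>0$ such that
\begin{equation}\label{rough}
\limsup_{h\to0}\frac{q(z+h)+q(z-h)-2q(z)}{\|h\|}\ge\gamma\qquad\forall z\in\Z.
\end{equation}
\end{lemma}

We need Ekeland's principle \cite{E} in the following form.

\begin{lemma}\label{Lek}
Let $\Phi$ be continuous and bounded below on a complete metric space $(M,d)$, and let $\Phi(p_0)\le\inf\Phi+\eta\sigma$ with $\eta,\sigma>0$. Then there is $p\in M$ with $d(p,p_0)\le\sigma$ such that $\Phi(p')\ge\Phi(p)-\eta\,d(p',p)$ for all $p'\in M$.
\end{lemma}

The last lemma is a standard consequence of the Josefson--Nissenzweig theorem \cite[Chapter XII]{D}, which states that the dual of an infinite-dimensional Banach space contains a weak$^*$ null sequence of unit vectors.

\begin{lemma}\label{LJN}
If $\dim\X=\infty$, there are $z_n\in3\B_\X$ and $z_n^*\in2\B_{\X^*}$ such that $\ip{z_n^*}{z_m}=\delta_{nm}$ and $z_n^*\xrightarrow{w^*}0$.
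\end{lemma}

\begin{proof}
Take unit vectors $w_k^*\xrightarrow{w^*}0$. Suppose the pairs with indices $i<n$ have been chosen. Put $E:=\operatorname{span}\{z_i^*:i<n\}$ and $V:=\bigcap_{i<n}\ker z_i^*$, so that $\|w_k^*|_V\|=\dd(w_k^*,E)$.

This distance exceeds $1/3$ for all large $k$. Otherwise, along a subsequence, $\|w_k^*-e_k^*\|\le1/3$ with $e_k^*\in E$ converging in norm to some $e^*$. Then $\|e^*\|\ge2/3$, whereas weak$^*$ lower semicontinuity of the norm gives $\|e^*\|\le1/3$.

Hence we can choose $k\ge n$ with $\|w_k^*|_V\|>1/3$ and $\sum_{i<n}|\ip{w_k^*}{z_i}|\,\|z_i^*\|\le1/n$. Take $z_n\in V\cap3\B_\X$ with $\ip{w_k^*}{z_n}=1$, and set $z_n^*:=w_k^*-\sum_{i<n}\ip{w_k^*}{z_i}z_i^*$. Biorthogonality is preserved, and $\|z_n^*-w_k^*\|\le1/n$ gives the remaining properties.
\end{proof}

\section{Metric Subregularity and BCQ of Multifunctions on Banach Spaces}

In this section we first prove the limiting \textbf{BCQ} on an arbitrary domain. We then show which hypotheses on the spaces are necessary.

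\begin{definition}[\cite{WTY}]
A multifunction $F\in\Gamma(\X,\Y)$ satisfies the \emph{limiting} \textbf{BCQ} at $(\bar x,\bar y)\in\gph F$ if \eqref{BCQ} holds.
\end{definition}

We write $S:=F^{-1}(\bar y)$ throughout. The first step is the familiar exact penalization; compare the proof of \cite[Theorem 2.6]{MY}.

\begin{lemma}\label{Lpen}
Let $F\in\Gamma(\X,\Y)$ satisfy \eqref{MS}. Let $x\in S\cap\B(\bar x,r)$, $\varepsilon\ge0$, $x^*\in\hN_\varepsilon(S,x)$ and $\eta>0$. Put
\[
\kappa:=\tau(\|x^*\|+\varepsilon+\eta),\qquad
\psi(u):=(\varepsilon+2\eta)\|u-x\|-\ip{x^*}{u-x}.
\]
Then there is a positive $\rho<\min\{\eta,r-\|x-\bar x\|\}$ such that
\begin{equation}\label{pen}
\psi(u)+\kappa\|v-\bar y\|\ge\eta\|u-x\|
\quad\text{whenever }(u,v)\in\gph F,\ \|u-x\|\le\rho.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\rho$ in the stated range so that $\ip{x^*}{s-x}\le(\varepsilon+\eta)\|s-x\|$ for $s\in S\cap\B(x,3\rho)$. Let $(u,v)$ be as in \eqref{pen}. For $s\in S\cap\B(u,2\rho)$ we have
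\[
\ip{x^*}{u-x}\le\|x^*\|\|u-s\|+(\varepsilon+\eta)(\|s-u\|+\|u-x\|).
\]
Since $\dd(u,S)\le\rho$, the infimum of $\|u-s\|$ over these $s$ equals $\dd(u,S)$, which is at most $\tau\|v-\bar y\|$. This gives \eqref{pen}.
\end{proof}

One would usually apply the fuzzy sum rule in $\X\times\Y$ at this point, which requires both spaces to be Asplund. The next proposition replaces that step.

\begin{proposition}\label{P}
In the setting of Lemma~\ref{Lpen}, assume that $\Y$ is Asplund. Then there are $(u,v)\in\gph F$ and $y^*\in\Y^*$ such that
\[
\|u-x\|+\|v-\bar y\|<\eta,\qquad \|y^*\|\le\kappa+\eta,\qquad
(x^*,-y^*)\in\hN_{\varepsilon+3\eta}(\gph F,(u,v)).
\]
\end{proposition}

\begin{proof}
After a translation we may assume that $\bar y=0$. Set $L:=\kappa+\eta$ and
\[
G:=\{(u,v)\in\gph F:\|u-x\|\le\rho\},\qquad
\theta(u,v,y):=\psi(u)+L\|v-y\|.
\]
By \eqref{pen} and the inequality $\|v\|\le\|v-y\|+\|y\|$,
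\begin{equation}\label{coer}
\theta(u,v,y)\ge\eta(\|u-x\|+\|v-y\|)-\kappa\|y\|
\qquad\forall(u,v)\in G,\ y\in\Y.
\end{equation}

\emph{Step 1: a subgradient in $\Y$.}
Define $m(y):=\inf\{\theta(u,v,y):(u,v)\in G\}$. By \eqref{coer} and because $(x,0)\in G$, we have $-\kappa\|y\|\le m(y)\le L\|y\|$. Being a finite infimum of $L$-Lipschitz functions, $m$ is $L$-Lipschitz.

Fix $s>0$ with $(2L/\eta+3)s<\rho$. Lemma~\ref{Lasp}(a) gives $y_0\in\B(0,s)$ and $y^*\in\Y^*$ with $-y^*\in\widehat\partial m(y_0)$. Then $\|y^*\|\le L$, and there is $\sigma\in(0,s)$ such that
\begin{equation}\label{sub}
m(y)+\ip{y^*}{y-y_0}+\eta\|y-y_0\|\ge m(y_0)\qquad\forall y\in y_0+2\sigma\B_\Y.
\end{equation}

\emph{Step 2: a nearby point of the graph.}
The set $M:=G\times(y_0+2\sigma\B_\Y)$ is complete for the sum metric. By \eqref{sub}, the continuous function
\[
\Phi(u,v,y):=\theta(u,v,y)+\ip{y^*}{y-y_0}+\eta\|y-y_0\|
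\]
is at least $m(y_0)$ on $M$. Choose $(u_0,v_0)\in G$ with $\theta(u_0,v_0,y_0)\le m(y_0)+\eta\sigma$. Then $\Phi(u_0,v_0,y_0)\le\inf_M\Phi+\eta\sigma$. Let $(u,v,y)\in M$ be the point given by Lemma~\ref{Lek}; it lies within distance $\sigma$ of $(u_0,v_0,y_0)$. From \eqref{coer},
\[
\eta(\|u_0-x\|+\|v_0-y_0\|)\le m(y_0)+\eta\sigma+\kappa\|y_0\|\le(2L+\eta)s.
\]
Consequently,
\begin{equation}\label{loc}
\|u-x\|+\|v\|\le(2L/\eta+3)s<\rho<\eta,\qquad\|y-y_0\|\le\sigma.
\end{equation}

\emph{Step 3: the normal.}
Let $(u',v')\in\gph F$ be close to $(u,v)$, and put $y':=y+v'-v$. By \eqref{loc}, $(u',v',y')\in M$. Moreover $v'-y'=v-y$, so the term $L\|v-y\|$ in $\Phi$ does not change. Ekeland's inequality therefore yields
\begin{align*}
-\eta(\|u'-u\|+2\|v'-v\|)&\le\Phi(u',v',y')-\Phi(u,v,y)\\
&\le(\varepsilon+2\eta)\|u'-u\|-\ip{x^*}{u'-u}\\
&\qquad+\ip{y^*}{v'-v}+\eta\|v'-v\|.
\end{align*}
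Thus $\ip{x^*}{u'-u}-\ip{y^*}{v'-v}\le(\varepsilon+3\eta)(\|u'-u\|+\|v'-v\|)$, as required.
\end{proof}

We can now remove the hypothesis on the domain.

\begin{theorem}\label{T1}
Let $\X$ be any Banach space, let $\Y$ be an Asplund space, and let $F\in\Gamma(\X,\Y)$ satisfy \eqref{MS}. Then $F$ satisfies the limiting \textbf{BCQ} at $(x,\bar y)$ for every $x\in S\cap\B(\bar x,r)$.

More precisely, if $\varepsilon_k\to0$, $S\ni x_k\to x$ and $\hN_{\varepsilon_k}(S,x_k)\ni x_k^*\xrightarrow{w^*}x^*$, then there is $y^*\in\Y^*$ with
\begin{equation}\label{bound}
x^*\in D^*F(x,\bar y)(y^*),\qquad\|y^*\|\le\tau\liminf_{k\to\infty}\|x_k^*\|.
\end{equation}
In particular, $\hN(S,x)\cap\B_{\X^*}\subseteq\tau D^*F(x,\bar y)(\B_{\Y^*})$.
\end{theorem}

\begin{proof}
The sequence $(x_k^*)$ is bounded by the Banach--Steinhaus theorem. Passing to a subsequence, we may assume that $\|x_k^*\|$ converges to its lower limit and that $x_k\in\B(\bar x,r)$ for all $k$. Proposition~\ref{P} with $\eta=1/k$ gives points $(u_k,v_k)\to(x,\bar y)$ in $\gph F$ and functionals $y_k^*$ such that
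\[
(x_k^*,-y_k^*)\in\hN_{\varepsilon_k+3/k}(\gph F,(u_k,v_k)),\qquad
\|y_k^*\|\le\tau\big(\|x_k^*\|+\varepsilon_k+\tfrac1k\big)+\tfrac1k.
\]
By Lemma~\ref{Lasp}(d), a subsequence of $(y_k^*)$ has a weak$^*$ limit $y^*$. Definition \eqref{lim} and weak$^*$ lower semicontinuity of the norm give \eqref{bound}. For the last assertion, take constant sequences.
\end{proof}

For the converse results we need a criterion for a set to have only small $\varepsilon$-normals.

\begin{lemma}\label{Lsmall}
Let $\Z$ be a Banach space, let $e\in\Z$, and let $g:\Z\to\R$ be continuous with $g(z+te)=g(z)-t$ for all $z\in\Z$ and $t\in\R$. Put $\Omega:=\{z:g(z)\le0\}$. Suppose that $g$ is $L$-Lipschitz near $w\in\Omega$ and that
\begin{equation}\label{kink}
\limsup_{h\to0}\frac{2g(w)-g(w+h)-g(w-h)}{\|h\|}\ge\gamma>0.
\end{equation}
Then $\hN_\varepsilon(\Omega,w)\subseteq C\varepsilon\B_{\Z^*}$ for all $\varepsilon\ge0$, where $C$ depends only on $L$, $\gamma$ and $\|e\|$.
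\end{lemma}

\begin{proof}
Let $w^*\in\hN_\varepsilon(\Omega,w)$ and $\varepsilon'>\varepsilon$. Put $\lambda:=-\ip{w^*}{e}$ and $c:=1+L\|e\|$. For small $h$, the point $w+h+(g(w+h)-g(w))e$ belongs to $\Omega$ and lies within $c\|h\|$ of $w$. Hence, for all sufficiently small $h$,
\begin{equation}\label{test}
\ip{w^*}{h}-\lambda(g(w+h)-g(w))\le c\varepsilon'\|h\|.
\end{equation}
Adding \eqref{test} for $h$ and $-h$ and using \eqref{kink}, we get $\lambda\le2c\varepsilon'/\gamma$. Since $w+te\in\Omega$ for $t>0$, we also have $-\lambda\le\varepsilon'\|e\|$. Now \eqref{test} gives
\[
\|w^*\|\le L|\lambda|+c\varepsilon'\le\big(L(2c/\gamma+\|e\|)+c\big)\varepsilon'.
\]
It remains to let $\varepsilon'\downarrow\varepsilon$.
\end{proof}

From now on we fix unit vectors $a\in\X$, $a^*\in\X^*$, $b\in\Y$ and $b^*\in\Y^*$ with $\ip{a^*}{a}=\ip{b^*}{b}=1$. We call $F$ \emph{globally metrically regular} if, for some $\tau>0$, one has $\dd(x,F^{-1}(y))\le\tau\dd(y,F(x))$ for all $x$ and $y$.

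\begin{theorem}\label{T2}
Let $\X$ and $\Y$ be Banach spaces. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\Y$ is an Asplund space.
\item[\rm(ii)] Every $F\in\Gamma(\X,\Y)$ that is metrically subregular at $(\bar x,\bar y)\in\gph F$ satisfies the limiting \textbf{BCQ} at $(x,\bar y)$ for all $x\in F^{-1}(\bar y)$ near $\bar x$.
\item[\rm(iii)] Every globally metrically regular multifunction $F(x)=Ax+K$, where $A:\X\to\Y$ is a bounded linear operator of rank one and $K\subseteq\Y$ is a closed cone, satisfies the limiting \textbf{BCQ} at $(0,0)$.
\item[\rm(iv)] Every positively homogeneous bi-Lipschitz bijection $f:\Y\to\Y$ satisfies the limiting \textbf{BCQ} at $(0,0)$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{T1} gives (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iv), and (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i): Suppose that $\Y$ is not Asplund. Then $\Z:=\ker b^*$ is not Asplund, because $\Y$ is isomorphic to $\Z\times\R$. Let $q$ be the norm on $\Z$ given by Lemma~\ref{Lrough}, and let $Py:=y-\ip{b^*}{y}b$. Define
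\begin{equation}\label{ex1}
K:=\{y\in\Y:\ip{b^*}{y}+q(Py)\ge0\},\qquad F(x):=\ip{a^*}{x}b+K.
\end{equation}
Then $K$ is a closed cone, and $\gph F=\{g\le0\}$ for the $3$-Lipschitz function
\[
g(x,y):=\ip{a^*}{x}-\ip{b^*}{y}-q(Py).
\]
Since $x-g(x,y)_+\,a\in F^{-1}(y)$, we have
\[
\dd(x,F^{-1}(y))\le g(x,y)_+\le3\,\dd(y,F(x)).
\]
So $F$ is globally metrically regular.

Lemma~\ref{Lsmall} applies with $e=(0,b)$ at every point of the graph, with the same constants. Indeed, \eqref{kink} follows from \eqref{rough} on taking increments in $\{0\}\times\Z$. Hence
\begin{equation}\label{triv}
\N(\gph F,w)=\{0\}\qquad\forall w\in\gph F,
\end{equation}
and $D^*F(0,0)(\Y^*)=\{0\}$. However, $F^{-1}(0)=\{x:\ip{a^*}{x}\le0\}$ has the nonzero Fr\'echet normal $a^*$ at $0$. Thus (iii) fails.

(iv)$\Rightarrow$(i): Suppose again that $\Y$ is not Asplund, and now take $q$ and $\gamma$ from Lemma~\ref{Lrough} on $\Y$ itself. Put $H(y):=y+\frac12q(y)b$. This is the identity plus a $\frac12$-Lipschitz map. By the contraction principle, $H$ is a bi-Lipschitz bijection, and it is positively homogeneous. The same is true of $f:=H^{-1}$.

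Let $(u^*,-v^*)\in\hN_\varepsilon(\gph f,(H(y),y))$ and $\varepsilon'>\varepsilon$. For small $h$,
\[
\ip{u^*}{H(y+h)-H(y)}-\ip{v^*}{h}\le3\varepsilon'\|h\|.
\]
Adding these inequalities for $h$ and $-h$ gives
\[
\ip{u^*}{b}\,\big(q(y+h)+q(y-h)-2q(y)\big)\le12\varepsilon'\|h\|.
\]
Hence $\ip{u^*}{b}\le12\varepsilon/\gamma$. In the limit, every $x^*\in D^*f(0,0)(\Y^*)$ satisfies $\ip{x^*}{b}\le0$. Since $\N(f^{-1}(0),0)=\N(\{0\},0)=\Y^*$, statement (iv) fails.
\end{proof}

\begin{remark}\label{R}
By Theorem~\ref{T1}, statements (ii) and (iii) of \cite[Theorem 3.1]{WTY} hold for every Banach space $\X$, for instance for $\ell_1$. They do not imply that $\X$ is Asplund. The argument given there for this implication uses a multifunction with values in $\X^2$. When $\X$ is not Asplund, this range is not among the Asplund spaces over which those statements quantify. A valid characterization of $\X$ is obtained by taking $\Y=\X$ in Theorem~\ref{T2}.
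\end{remark}

The domain does matter when $\varepsilon$-normals are excluded. The implication (i)$\Rightarrow$(ii) below is from \cite[Theorem 3.2]{WTY}, where the proof of the converse has the gap described in Remark~\ref{R}. We show that this converse is true, even for a single fixed range such as $\R$.

\begin{theorem}\label{T3}
Let $\X$ and $\Y$ be Banach spaces. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\X$ and $\Y$ are Asplund spaces.
\item[\rm(ii)] For every $F\in\Gamma(\X,\Y)$ that is metrically subregular at $(\bar x,\bar y)\in\gph F$ and every $\varepsilon>0$,
\[
\hN(S,\bar x)\subseteq\bigcup\big\{\widehat D^*F(u,v)(\Y^*):(u,v)\in\gph F\cap\B((\bar x,\bar y),\varepsilon)\big\}+\varepsilon\B_{\X^*}.
\]
\item[\rm(iii)] For every such $F$, one has $\N^0(S,\bar x)\subseteq D_0^*F(\bar x,\bar y)(\Y^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). To get (ii), apply Proposition~\ref{P} to a Fr\'echet normal with $\eta=\varepsilon/4$, and then Lemma~\ref{Lasp}(c) in $\X\times\Y$ with the same $\eta$. Statement (iii) follows from Theorem~\ref{T1} and Lemma~\ref{Lasp}(c).

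Assume that (i) fails. To refute both (ii) and (iii), it suffices to find $F\in\Gamma(\X,\Y)$, metrically subregular at $(0,0)$, such that $a^*\in\hN(S,0)$ and $\hN(\gph F,w)=\{0\}$ for all $w\in\gph F$. If $\Y$ is not Asplund, the multifunction \eqref{ex1} has these properties.

Suppose that $\X$ is not Asplund, and take $q$ and $\gamma$ from Lemma~\ref{Lrough} on $\X$. Write $\ell(x):=\ip{a^*}{x}$ and put
\[
\varphi(x):=3\ell(x)-|\ell(x)|(1+q(x)),\qquad
F(x):=\{y\in\Y:\varphi(x)\le\ip{b^*}{y}\}.
\]
If $\ell(x)\le0$, then $\varphi(x)\le0$. If $\ell(x)>0$ and $\|x\|<1$, then $\varphi(x)\ge\ell(x)$. Thus $S$ contains $\{\ell\le0\}$ and agrees with it on $\B(0,1)$. It follows that $a^*\in\hN(S,0)$ and
\[
\dd(x,S)\le\ell(x)_+\le\varphi(x)_+\le\dd(0,F(x))\qquad\forall x\in\B(0,1).
\]

Fix $x\in\X$ and let $\Delta(h):=2\varphi(x)-\varphi(x+h)-\varphi(x-h)$. If $\ell(x)=0$, then $\Delta(ta)\ge2|t|$. If $\ell(x)\ne0$, then for small $h$,
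\[
\Delta(h)=|\ell(x)|\big(q(x+h)+q(x-h)-2q(x)\big)
+\operatorname{sgn}(\ell(x))\,\ell(h)\big(q(x+h)-q(x-h)\big),
\]
and the last term is at most $2\|h\|^2$ in absolute value. In both cases $\limsup_{h\to0}\Delta(h)/\|h\|>0$. We may therefore apply Lemma~\ref{Lsmall} to the locally Lipschitz function $g(x,y):=\varphi(x)-\ip{b^*}{y}$, with $e=(0,b)$ and $\varepsilon=0$. It shows that all Fr\'echet normals to $\gph F$ vanish.
\end{proof}

Next we ask whether the lower limit in \eqref{bound} can be replaced by $\|x^*\|$. For finite-dimensional $\X$ this was done in \cite[Theorem 3.6]{WTY}. It is impossible in every infinite-dimensional space, even with a larger constant depending on $F$ and on the point.

\begin{theorem}\label{T4}
Let $\X$ and $\Y$ be Banach spaces. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\X$ is finite-dimensional and $\Y$ is an Asplund space.
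\item[\rm(ii)] For every $F\in\Gamma(\X,\Y)$ that is metrically subregular at $(\bar x,\bar y)\in\gph F$, there is $\mu>0$ such that
\begin{equation}\label{strong}
\N(S,\bar x)\cap\B_{\X^*}\subseteq\mu D^*F(\bar x,\bar y)(\B_{\Y^*}).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Weak$^*$ convergence in $\X^*$ is norm convergence, so \eqref{bound} gives \eqref{strong} with $\mu=\tau$.

(ii)$\Rightarrow$(i): Inclusion \eqref{strong} implies \eqref{BCQ}, so $\Y$ is Asplund by Theorem~\ref{T2}. Suppose that $\dim\X=\infty$. Split the system of Lemma~\ref{LJN} into $(c_j,c_j^*):=(z_{2j},z_{2j}^*)$ and $(e_n,e_n^*):=(z_{2n-1},z_{2n-1}^*)$. Let $p(x):=\max_n|\ip{e_n^*}{x}|$. The maximum is attained because $e_n^*\xrightarrow{w^*}0$, and $p$ is a continuous seminorm. Define
\[
S:=\{x:\ip{c_j^*}{x}\le j\,p(x)\ \ \forall j\ge1\},\qquad F(x):=\{tb:t\ge\dd(x,S)\}.
\]
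Then $F\in\Gamma(\X,\Y)$, $F^{-1}(0)=S$ and $\dd(0,F(x))=\dd(x,S)$. So $F$ is metrically subregular at $(0,0)$. Fix $j\ge1$.

We first show that $c_j^*\in\N(S,0)$. The points $x_n:=(jc_j+e_n)/n$ lie in $S$ and tend to $0$. Near $x_n$ the seminorm $p$ coincides with $e_n^*$. Hence $c_j^*-je_n^*$ is nonpositive on $S$ near $x_n$, and it vanishes at $x_n$. Thus $c_j^*-je_n^*\in\hN(S,x_n)$, and these functionals converge weak$^*$ to $c_j^*$.

We now estimate the coderivative. Let $(u^*,-v^*)\in\hN_\varepsilon(\gph F,(u,tb))$. For $h\in\B_\X$ and $s>0$, the point $(u+sh,(t+s)b)$ lies in $\gph F$. This gives
\begin{equation}\label{ub}
\|u^*\|\le\ip{v^*}{b}+2\varepsilon.
\end{equation}
For each $s>0$, choose $w\in S$ with $\|u-w\|\le t+s^2$. Then choose $n$ and $\sigma\in\{-1,1\}$ with $p(w)=\sigma\ip{e_n^*}{w}$, and put $h_s:=jc_j+\sigma e_n$. We have $p(w+sh_s)=p(w)+s$, so $w+sh_s\in S$. Hence $(u+sh_s,(t+s^2)b)\in\gph F$. Since $\|h_s\|\le3(j+1)$, it follows that $\limsup_{s\downarrow0}\ip{u^*}{h_s}\le3(j+1)\varepsilon$. Together with \eqref{ub}, this yields
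\[
j\ip{u^*}{c_j}\le3\|u^*\|+3(j+1)\varepsilon\le3\ip{v^*}{b}+(3j+9)\varepsilon.
\]
The inequality between the outer terms passes to weak$^*$ limits. Therefore $x^*\in D^*F(0,0)(y^*)$ implies $j\ip{x^*}{c_j}\le3\|y^*\|$.

Applying \eqref{strong} to $x^*=c_j^*/2$ now gives $\mu\ge j/6$. This cannot hold for all $j$.
\end{proof}

Finally, we consider single-valued mappings into ranges that need not be Asplund. A Banach space is \emph{weakly compactly generated} (WCG) if it is the closed linear span of a weakly compact set. Separable spaces and reflexive spaces are WCG. By the Amir--Lindenstrauss theorem, the dual ball of a WCG space is an Eberlein compact in the weak$^*$ topology. It is therefore sequentially compact, and each point in the closure of a subset is the limit of a sequence from that subset \cite[Chapter 13]{FHHMZ}.

The proof below uses reduction to finite-dimensional subspaces, as in Ioffe's theory of approximate subdifferentials \cite{Ioffe89}. The use of the WCG property to return to sequences follows Borwein and Fitzpatrick \cite{BF}.

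\begin{theorem}\label{T5}
Let $\X$ be a WCG Banach space. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\X$ is an Asplund space.
\item[\rm(ii)] For every Banach space $\Y$ with weak$^*$ sequentially compact dual ball, every locally Lipschitz $f:\X\to\Y$ that is metrically subregular at $(\bar x,f(\bar x))$ satisfies the limiting \textbf{BCQ} at that point.
\end{itemize}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i): Take $\Y=\X$ and use the implication (iv)$\Rightarrow$(i) of Theorem~\ref{T2}.

(i)$\Rightarrow$(ii): We may assume that $\bar y:=f(\bar x)=0$, that \eqref{MS} holds for $F=f$, and that $f$ is $L$-Lipschitz on $\B(\bar x,r)$. Let $x,x^*,\varepsilon,\eta,\kappa,\psi,\rho$ be as in Lemma~\ref{Lpen}, and let $E\subseteq\X$ be a finite-dimensional subspace. We claim that there are $u\in\B(x,\rho)$ and $(u^*,-y^*)\in\hN(\gph f,(u,f(u)))$ with
\begin{equation}\label{claim}
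\|y^*\|\le\kappa,\qquad\|u^*\|\le L\kappa,\qquad\|(u^*-x^*)|_E\|\le\varepsilon+3\eta.
\end{equation}

Put $C:=x+\rho\B_E$ and choose $\delta>0$ with $2\kappa\delta<\eta\rho$. Since $f(C)$ is compact, there are $y_1^*,\dots,y_n^*\in\B_{\Y^*}$ such that $\max_i\ip{y_i^*}{y}\ge\|y\|-\delta$ on $f(C)$. Take $t>0$ with $t\log n\le\delta$, and set
\[
p(y):=t\log\sum_{i=1}^n\exp\big(\ip{y_i^*}{y}/t\big).
\]
This function is continuously differentiable, with $\nabla p(y)\in\B_{\Y^*}$ for all $y$. It satisfies $p(0)\le\delta$, and $p(y)\ge\|y\|-\delta$ on $f(C)$.

Let $u_0$ minimize $\psi+\kappa\,p\circ f$ over the compact set $C$. By \eqref{pen} and comparison with the point $x$,
\[
\eta\|u_0-x\|-\kappa\delta\le\psi(u_0)+\kappa p(f(u_0))\le\kappa\delta.
\]
Hence $\|u_0-x\|<\rho$. So $u_0$ is a local minimizer in $\X$ of $\varphi_1+\varphi_2$, where $\varphi_1:=\kappa\,p\circ f$, and $\varphi_2$ equals $\psi$ on $x+E$ and $+\infty$ elsewhere.

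Lemma~\ref{Lasp}(b) provides $u\in\B(x,\rho)$, $w\in x+E$, $u^*\in\widehat\partial\varphi_1(u)$ and $w^*\in\widehat\partial\varphi_2(w)$ with $\|u^*+w^*\|\le\eta$. The function $\psi+x^*$ is $(\varepsilon+2\eta)$-Lipschitz, so $\|(w^*+x^*)|_E\|\le\varepsilon+2\eta$. The function $\varphi_1$ is $L\kappa$-Lipschitz near $u$, so $\|u^*\|\le L\kappa$. Put $y^*:=\kappa\nabla p(f(u))$. Since $f$ is Lipschitz near $u$,
\[
\varphi_1(u')-\varphi_1(u)=\ip{y^*}{f(u')-f(u)}+o(\|u'-u\|).
\]
Thus $(u^*,-y^*)\in\hN(\gph f,(u,f(u)))$, and \eqref{claim} is proved.

Now let $x^*\in\N(S,\bar x)$ be generated by $(\varepsilon_k,x_k,x_k^*)$ as in \eqref{lim}, and put $R:=\tau(\sup_k\|x_k^*\|+2)$. Let $Q\subseteq\X^*\times\R$ be the set of pairs $(u^*,\|u-\bar x\|)$ such that $u\in\B(\bar x,r)$, $\|u^*\|\le LR$, and $(u^*,-y^*)\in\hN(\gph f,(u,f(u)))$ for some $y^*\in R\B_{\Y^*}$. This set is bounded. For each $E$, apply \eqref{claim} to $(x_k,x_k^*,\varepsilon_k)$ with $k$ large and $\eta$ small. This shows that $(x^*,0)$ lies in the weak$^*$ closure of $Q$.

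Since $\X\times\R$ is WCG, some sequence in $Q$ converges weak$^*$ to $(x^*,0)$. A subsequence of the associated elements of $R\B_{\Y^*}$ converges weak$^*$ to some $y^*$. Hence $x^*\in D^*f(\bar x,0)(y^*)$.
\end{proof}

\begin{remark}
Theorem~\ref{T5} covers, for example, Lipschitz mappings from a Hilbert space into $C[0,1]$ or $L^1[0,1]$. The condition on $\B_{\Y^*}$ cannot be omitted, even for $\X=\R$.

To see this, let $e_n$ be the unit vectors of $\Y=\ell_\infty$. Define $f(t):=0$ for $t\le0$ and $f(2^{-n}):=2^{-n}e_n$ for $n\ge1$. Let $f$ be affine between consecutive points $2^{-n}$ and constant on $[1/2,\infty)$. Then $f$ is $2$-Lipschitz and $\|f(t)\|\ge t/2$ on $[0,1/2]$. So $f$ is metrically subregular at $(0,0)$, with $S=(-\infty,0]$.

Almost everywhere on $(-\infty,2^{-N})$, the derivative of $f$ is $0$ or $2e_n-e_{n+1}$ with $n\ge N$. Moving to the right along the graph, we find that $(t^*,-v^*)\in\hN_\varepsilon(\gph f,(t,f(t)))$ with $t<2^{-N}$ implies
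\[
t^*\le3\sup_{n\ge N}|\ip{v^*}{e_n}|+3\varepsilon.
\]
By Phillips's lemma \cite[Chapter VII]{D}, $v_k^*\xrightarrow{w^*}y^*$ in $\ell_\infty^*$ implies $\sum_n|\ip{v_k^*-y^*}{e_n}|\to0$. Hence each $t^*\in D^*f(0,0)(y^*)$ satisfies $t^*\le3\sup_{n\ge N}|\ip{y^*}{e_n}|$ for all $N$, and so $t^*\le0$. Since $1\in\N(S,0)$, the limiting \textbf{BCQ} fails.
\end{remark}

\section{Applications to Conic Inequalities and Constraint Systems}

We use the framework of \cite[Section 4]{WTY}. Let $K\subseteq\Y$ be a closed cone, not necessarily convex, and put
\[
K^\infty:=\{k\in\Y:K+\R_+k\subseteq K\},\qquad
K^{\infty,+}:=\{y^*\in\Y^*:\ip{y^*}{k}\ge0\ \ \forall k\in K^\infty\}.
\]
The class $\Lambda_K(\X,\Y)$ consists of the proper mappings $f:\X\to\Y\cup\{\infty\}$ for which $\epi_Kf:=\{(x,y):y\in f(x)+K\}$ is closed, where $\infty+K:=\emptyset$. The conic inequality $f(x)\in-K$ has a solution set denoted by $\mathbf S_K(f)$. It is \emph{metrically subregular} at $\bar x\in\mathbf S_K(f)$ if $f(\cdot)+K$ is metrically subregular at $(\bar x,0)$. The subdifferentials relative to $K$ are
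\begin{align*}
\partial_Kf(x)&:=\{x^*:(x^*,-y^*)\in\N(\epi_Kf,(x,f(x)))\text{ for some unit }y^*\in K^{\infty,+}\},\\
\partial_K^\infty f(x)&:=\{x^*:(x^*,0)\in\N(\epi_Kf,(x,f(x)))\}.
\end{align*}
We adopt the convention $\R_+\emptyset:=\{0\}$.

The next theorem extends the necessary condition of \cite[Theorem 4.1]{WTY} to all domains. It also shows that the characterization of $\X$ stated there must be replaced by one of $\Y$.

\begin{theorem}\label{T6}
Let $\X$ and $\Y$ be Banach spaces. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\Y$ is an Asplund space.
\item[\rm(ii)] For every closed cone $K\subseteq\Y$ with $K^\infty\ne\{0\}$ and every $f\in\Lambda_K(\X,\Y)$ whose conic inequality is metrically subregular at $\bar x\in\mathbf S_K(f)$, one has
\begin{equation}\label{conic}
\N(\mathbf S_K(f),x)\subseteq\R_+\partial_Kf(x)+\partial_K^\infty f(x)
\end{equation}
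for all $x$ near $\bar x$ with $f(x)=0$.
\item[\rm(iii)] For every such $K$ and every bounded linear operator $f$ of rank one whose conic inequality is metrically subregular at $0$, inclusion \eqref{conic} holds at $x=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Apply Theorem~\ref{T1} to $F:=f(\cdot)+K$, whose graph is $\epi_Kf$. For each $x^*\in\N(\mathbf S_K(f),x)$ it gives $y^*$ with $(x^*,-y^*)\in\N(\epi_Kf,(x,0))$.

Let $k\in K^\infty$. The set $\epi_Kf$ is stable under addition of $(0,tk)$ for $t\ge0$. So each of its $\varepsilon$-normals $(u^*,-v^*)$ satisfies $\ip{v^*}{k}\ge-\varepsilon\|k\|$. In the limit, $y^*\in K^{\infty,+}$. Thus $x^*\in\partial_K^\infty f(x)$ if $y^*=0$, and $x^*\in\|y^*\|\partial_Kf(x)$ otherwise. Both summands in \eqref{conic} contain $0$, so \eqref{conic} follows.

The implication (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i): If $\Y$ is not Asplund, take $K$ from \eqref{ex1} and $f(x):=\ip{a^*}{x}b$. Then $b\in K^\infty$, and the conic inequality is metrically subregular at $0$. By \eqref{triv}, $\partial_Kf(0)=\emptyset$ and $\partial_K^\infty f(0)=\{0\}$. Since $a^*\in\N(\mathbf S_K(f),0)$, inclusion \eqref{conic} fails.
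\end{proof}

For $\Y=\R$ and $K=\R_+$, the sets $\partial_Kf$ and $\partial_K^\infty f$ are the usual limiting and singular subdifferentials. We obtain the following estimate, which was known in Asplund spaces; see \cite[Theorem 3.1]{WTYeb} and \cite[Theorem 4.1]{WTY}.

\begin{corollary}
Let $\X$ be any Banach space, let $f:\X\to\R\cup\{+\infty\}$ be lower semicontinuous, and put $\mathbf S_f:=\{x:f(x)\le0\}$. Suppose that $f(\bar x)=0$ and that, for some $\tau>0$, one has $\dd(x,\mathbf S_f)\le\tau f(x)_+$ for all $x$ near $\bar x$. Then
\[
\N(\mathbf S_f,\bar x)\subseteq\R_+\partial f(\bar x)+\partial^\infty f(\bar x).
\]
\end{corollary}

Theorem~\ref{T1} also gives a pre-image rule and a multiplier rule in which the decision variable may range over a space such as $L^1$, $L^\infty$ or $C[0,1]$.

\begin{corollary}
Let $\X$ be any Banach space and let $\Y$ be an Asplund space. Let $g:\X\to\Y$ be continuous, let $\Theta\subseteq\Y$ be closed, and let $\bar x\in S:=g^{-1}(\Theta)$. Suppose that, for some $\tau>0$, one has $\dd(x,S)\le\tau\dd(g(x),\Theta)$ for all $x$ near $\bar x$. Then
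\[
\N(S,\bar x)\subseteq D^*g(\bar x,g(\bar x))\big(\N(\Theta,g(\bar x))\big).
\]
If, moreover, $\bar x$ is a local minimizer over $S$ of a function $\varphi$ that is Fr\'echet differentiable at $\bar x$, then there is $y^*\in\N(\Theta,g(\bar x))$ such that
\[
-\nabla\varphi(\bar x)\in D^*g(\bar x,g(\bar x))(y^*),\qquad\|y^*\|\le\tau\|\nabla\varphi(\bar x)\|.
\]
\end{corollary}

\begin{proof}
The multifunction $F:=g(\cdot)-\Theta$ is closed and satisfies \eqref{MS} with $\bar y=0$. Let $(u^*,-v^*)\in\hN_\varepsilon(\gph F,(u,g(u)-\theta))$, where $\theta\in\Theta$. Varying $\theta$ alone gives $v^*\in\hN_\varepsilon(\Theta,\theta)$. Varying $u$ alone gives $(u^*,-v^*)\in\hN_\varepsilon(\gph g,(u,g(u)))$.

If $(u,g(u)-\theta)\to(\bar x,0)$, then $\theta\to g(\bar x)$ by continuity. Hence $x^*\in D^*F(\bar x,0)(y^*)$ implies both $y^*\in\N(\Theta,g(\bar x))$ and $x^*\in D^*g(\bar x,g(\bar x))(y^*)$. The two assertions now follow from Theorem~\ref{T1}; for the second, use $-\nabla\varphi(\bar x)\in\hN(S,\bar x)$.
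\end{proof}

\section*{Conclusion}

Whether metric subregularity implies the limiting \textbf{BCQ} for all closed multifunctions depends on the range alone, and it does so exactly when the range is Asplund. The domain enters when more is required: it must be Asplund if one works with exact Fr\'echet normals, and finite-dimensional if multipliers are to be bounded in terms of the norm of the limiting normal. For Lipschitz mappings, a WCG Asplund domain gives the limiting \textbf{BCQ} for every range with a weak$^*$ sequentially compact dual ball. We do not know whether the WCG assumption can be removed from Theorem~\ref{T5}.

\begin{thebibliography}{99}

\bibitem{BGO} M.~Benko, H.~Gfrerer, and J.~V. Outrata. Calculus for directional limiting normal cones and subdifferentials. \emph{Set-Valued Var. Anal.}, 27:713--745, 2019.

\bibitem{BF} J.~M. Borwein and S.~Fitzpatrick. Weak$^*$ sequential compactness and bornological limit derivatives. \emph{J. Convex Anal.}, 2:59--67, 1995.

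\bibitem{DGZ} R.~Deville, G.~Godefroy, and V.~Zizler. \emph{Smoothness and Renormings in Banach Spaces}. Longman, Harlow, 1993.

\bibitem{D} J.~Diestel. \emph{Sequences and Series in Banach Spaces}. Springer, New York, 1984.

\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar. Regularity and conditioning of solution mappings in variational analysis. \emph{Set-Valued Anal.}, 12:79--109, 2004.

\bibitem{E} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{F} M.~Fabian. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. \emph{Acta Univ. Carolin. Math. Phys.}, 30(2):51--56, 1989.

\bibitem{FHHMZ} M.~Fabian, P.~Habala, P.~H\'ajek, V.~Montesinos, and V.~Zizler. \emph{Banach Space Theory}. Springer, New York, 2011.

\bibitem{FM} M.~Fabian and B.~S. Mordukhovich. Nonsmooth characterizations of Asplund spaces and smooth variational principles. \emph{Set-Valued Anal.}, 6:381--406, 1998.

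\bibitem{G11} H.~Gfrerer. First order and second order characterizations of metric subregularity and calmness of constraint set mappings. \emph{SIAM J. Optim.}, 21:1439--1474, 2011.

\bibitem{G13} H.~Gfrerer. On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs. \emph{Set-Valued Var. Anal.}, 21:151--176, 2013.

\bibitem{Hay} R.~Haydon. A counterexample to several questions about scattered compact spaces. \emph{Bull. London Math. Soc.}, 22:261--268, 1990.

\bibitem{HJO} R.~Henrion, A.~Jourani, and J.~Outrata. On the calmness of a class of multifunctions. \emph{SIAM J. Optim.}, 13:603--618, 2002.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Research Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{Ioffe89} A.~D. Ioffe. Approximate subdifferentials and applications 3: the metric theory. \emph{Mathematika}, 36:1--38, 1989.

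\bibitem{Ioffe17} A.~D. Ioffe. \emph{Variational Analysis of Regular Mappings}. Springer, 2017.

\bibitem{IO} A.~D. Ioffe and J.~V. Outrata. On metric and calmness qualification conditions in subdifferential calculus. \emph{Set-Valued Anal.}, 16:199--227, 2008.

\bibitem{K} A.~Y. Kruger. Error bounds and metric subregularity. \emph{Optimization}, 64:49--79, 2015.

\bibitem{LP} A.~S. Lewis and J.-S. Pang. Error bounds for convex inequality systems. In \emph{Generalized Convexity, Generalized Monotonicity: Recent Results}, pages 75--110. Kluwer, Dordrecht, 1998.

\bibitem{MY} W.~Mao and J.~J. Ye. Directional subdifferentials of the value function in Asplund spaces. arXiv:2608.20241, 2026.

\bibitem{M} B.~S. Mordukhovich. \emph{Variational Analysis and Generalized Differentiation I}. Springer, 2006.

\bibitem{MW} B.~S. Mordukhovich and B.~Wang. On variational characterizations of Asplund spaces. In \emph{Constructive, Experimental, and Nonlinear Analysis (Limoges, 1999)}, pages 245--254, 2000.

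\bibitem{WTYeb} Z.~Wei, M.~Th\'era, and J.-C. Yao. On error bounds of inequalities in Asplund spaces. arXiv:2311.09884, 2023.

\bibitem{WTY} Z.~Wei, M.~Th\'era, and J.-C. Yao. Metric subregularity of multifunctions and applications to characterizations of Asplund spaces. arXiv:2509.11004, 2025.

\bibitem{ZN} X.~Y. Zheng and K.~F. Ng. Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. \emph{SIAM J. Optim.}, 18:437--460, 2007.

\end{thebibliography}
\end{document}
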